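# Dynamic Ranking without a Parametric Model: Minimax Rates under Strong Stochastic Transitivity in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ranking from a sequence of random, possibly very sparse, comparison graphs on $n$ items. The win probabilities are Lipschitz in time. At each instant they are only assumed to be strongly stochastically transitive (SST), for a ranking that itself changes. Karlé and Tyagi analysed the Bradley–Terry–Luce (BTL) special case and left this nonparametric model open.

We determine its minimax rate in Frobenius norm, up to logarithms, for every $n$, graph density and grid size, and every Lipschitz constant $M\ge1$. The rate has three regimes, and in the sparsest it equals the BTL rate. Our main result is that a polynomial-time estimator attains the rate in all three. This contrasts with the static SST model, where no such estimator is known and a statistical–computational gap has been conjectured. The proof rests on a rigidity of SST paths: two items that differ markedly against even one opponent cannot exchange places quickly.

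## 1 Introduction

Results of games and choices between products arrive as pairwise comparisons. From them one wants to rank the items and to estimate the probability $P_{ij}$ that item $i$ beats item $j$. The BTL model takes $P_{ij}=w_i/(w_i+w_j)$, so that one number describes an item's performance against every opponent.

**Static SST model.** Strong stochastic transitivity asks only that a better item does at least as well as a worse one against each opponent. Suppose each item takes part in about $\lambda\le n$ random comparisons. Up to logarithms, the minimax value of $n^{-1}\|\widehat P-P\|_F$ is then $\lambda^{-1/2}$, as in the BTL model [16, 14].

The known optimal estimators search over all rankings. For polynomial-time estimators, the rate $\lambda^{-1/4}$ [16, 5] was improved to $\lambda^{-3/8}$ [14] and then to $\lambda^{-5/12}$ [13, 15]. A computational gap has been conjectured [14, 13].

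**Dynamic ranking.** When abilities drift, the data form a sequence of graphs, each of which may be disconnected. Bong et al. [2] and Karlé and Tyagi [10] treat BTL probabilities that are Lipschitz in time. Both pool the data over one window around the target time and then apply a static method. Karlé and Tyagi end by asking what can be done when BTL is replaced by a transitivity assumption.

**Dynamic SST.** Pooling meets two obstacles in that model.

- An average of SST matrices with different rankings need not be SST.
- Pooling inherits the static computational problem. Let $\lambda$ now count an item's comparisons over the whole time interval. Balancing the drift against the best static polynomial-time bound gives $\lambda^{-5/17}$, whereas the target is $\lambda^{-1/3}$.

**Our contributions.**

- We find the minimax rate of the dynamic SST model, up to logarithms (Theorems 1 and 3). As the grid size $T$ grows, its dependence on $T$ passes from $T^{-1/3}$ to $T^{-1/5}$ and back to $T^{-1/3}$. In the first regime, assuming BTL does not improve the rate.
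- We attain this rate in polynomial time, so the dynamic model has no statistical–computational gap beyond logarithms (Theorem 1). The bound holds uniformly in time and without knowledge of the Lipschitz constant (Corollary 1).
- We compute, also in polynomial time, a ranking with the same error rate (Theorem 2). This is minimax optimal in the first regime, up to logarithms.

**Outline of the paper.** Section 2 gives the model and the algorithm, and Section 3 states the results. Section 4 analyses the estimator. Section 5 treats the ranking and the lower bounds. Section 6 discusses related work. The lemmas of Section 4 are proved in Appendix B.

## 2 Problem setup and algorithm

**Notation.** For a matrix $A$, we write $\|A\|_F$, $\|A\|_2$ and $\|A\|_\infty$ for its Frobenius norm, spectral norm and largest absolute entry. The oscillation $\operatorname{osc}(x)$ of a vector is its largest entry minus its smallest, and $x_+=\max\{x,0\}$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants. For an $n\times n$ matrix and $c\ge0$, let
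$$\Phi_c(A)=\frac1{n^2}\sum_{i,j}(|A_{ij}|-c)_+ .$$
This measures the mass of $A$ in excess of the tolerance $c$, and it satisfies
$$\Phi_{c+c'}(A+A')\le\Phi_c(A)+\Phi_{c'}(A').\tag{2.1}$$

### 2.1 SST model in a dynamic setting

Let $n\ge2$. A matrix $P\in[0,1]^{n\times n}$ is *SST* if $P_{ij}+P_{ji}=1$ for all $i,j$ and any two of its rows are comparable entrywise. Any two columns are then comparable too.

A ranking $\pi$ lists the items from worst to best, and we set $P^\pi_{kl}=P_{\pi(k)\pi(l)}$. A *true ranking* $\pi^*$ is one that puts the rows in nondecreasing order. The matrix $P^{\pi^*}$ does not depend on how ties are broken.

**Assumption 1.** The matrix $P(t)$ is SST for every $t\in[0,1]$, and
$$\|P(t)-P(t')\|_\infty\le M|t-t'|\qquad\text{for all }t,t'\in[0,1].$$

We denote this class of paths by $\mathcal S(M)$. The paths that are BTL at every time form the model of [10], which we denote by $\mathcal B(M)\subset\mathcal S(M)$.

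At each $t'\in\mathcal T=\{0,1/T,\dots,1\}$ we observe an Erdős–Rényi graph $G_{t'}=([n],\mathcal E_{t'})\sim\mathcal G(n,p)$, with $p\in(0,1]$ known. Each edge $\{i,j\}$ carries one outcome $y_{ij}(t')=1-y_{ji}(t')\sim\operatorname{Bernoulli}(P_{ij}(t'))$. The graphs are independent, and so are the outcomes given the graphs.

Fix a target time $t\in[0,1]$. Put $Q_{ij}(t')=P_{ij}(t')-\frac12$ and $Q=Q(t)$.

**Separated items do not cross.** The following observation drives the method.

**Lemma 1.** *Let $a>0$, and suppose that $Q_{ij}-Q_{i'j}>2a$ for at least one $j$. Then, whenever $|t'-t|\le a/M$,*
$$Q_{ij}(t')-Q_{i'j}(t')\ge(Q_{ij}-Q_{i'j}-2a)_+\qquad\text{for every }j.$$

*Proof.* Between $t$ and $t'$, each of these differences changes by at most $2a$. So one of them is still positive at $t'$. Since rows $i$ and $i'$ are comparable at $t'$, all of them are nonnegative. ∎

Thus, over a window of radius $a/M$, no nonnegatively weighted sum of win probabilities reverses such a pair. This holds even when the two sums differ by far less than the drift in that window. Large discrepancies against a few opponents can therefore be detected with long windows, which contain more data.

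### 2.2 Multi-window estimation

Assume $M\ge1$, and set
$$\kappa=\frac M{pT},\qquad\Lambda=\log(enT).$$
Let $\varepsilon$ be the smallest integer power of $2$ such that
$$\varepsilon\ge\frac{4M}T\qquad\text{and}\qquad10^5\Lambda\kappa\le\varepsilon^3\min\big\{n,\max\{1,n^2\varepsilon^2\}\big\}.\tag{2.2}$$
When $\varepsilon\le1/4$, we call the numbers $\varepsilon,2\varepsilon,4\varepsilon,\dots,1$ *levels*.

Split the grid into four folds $\mathcal T_k=\{l/T\in\mathcal T:l\equiv k\bmod4\}$, $k=1,\dots,4$. For a level $a$, let $\mathcal N_k(a)=\{t'\in\mathcal T_k:|t'-t|\le a/M\}$ and
$$Z^{k,a}_{ij}=\frac1{p\,|\mathcal N_k(a)|}\sum_{t'\in\mathcal N_k(a)}\mathbf 1_{\{i,j\}\in\mathcal E_{t'}}\Big(y_{ij}(t')-\frac12\Big).\tag{2.3}$$
The mean $\bar Q^{k,a}=\mathbb EZ^{k,a}$ is the average of $Q(t')$ over $\mathcal N_k(a)$. Since $a\le1\le M$, the window meets $[0,1]$ in an interval of length at least $a/M\ge4/T$. Hence
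$$|\mathcal N_k(a)|\ge\frac{aT}{8M},\qquad\|\bar Q^{k,a}-Q\|_\infty\le a.\tag{2.4}$$

The algorithm partitions the items into *blocks* $I,J,\dots$, and we call a pair $(I,J)$ a *cell*. Write $J(j)$ for the block of item $j$, and $w_I=|I|/n$. For an $n\times n$ matrix $A$, let $A[I]$ be the matrix with a row for each $i\in I$, a column for each block $J$, and entries
$$A[I]_{iJ}=\frac1{|J|}\sum_{j\in J}A_{ij}.$$
To *cut* a list means to divide it into consecutive pieces whose sizes differ by at most one.

**Algorithm 1 (Multi-window Borda count).**

0. *Extreme cases.* If $\varepsilon>1/4$, return the constant matrix $\frac12$. Otherwise, if $\varepsilon<1/n$, return $\frac12+Z^{4,\varepsilon}$ clipped to $[0,1]$.

1. *Blocks.* Sort the items by their Borda scores $\hat s_i=\frac1n\sum_jZ^{1,\varepsilon}_{ij}$. Cut the list into $1/\varepsilon$ blocks.

2. *Weights.* For each block $I$ and level $b<1$, find a feasible $X^{I,b}$ whose value is within $\varepsilon$ of the optimum of
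$$\min_X\ \sum_Jw_J\big(\operatorname{osc}(X_{\cdot J})-2b\big)_+\quad\text{subject to}\quad\|X-Z^{2,b}[I]\|_2\le\rho_b:=\sqrt{n\varepsilon^3/b}.\tag{2.5}$$
Call $(I,J)$ *active at $b$* if $\operatorname{osc}(X^{I,b}_{\cdot J})>4b$ or $\operatorname{osc}(X^{J,b}_{\cdot I})>4b$. No cell is active at $1$. Let $\beta_{IJ}=\beta_{JI}$ be twice the largest level at which $(I,J)$ is active, or $\varepsilon$ if there is none.

3. *One estimate per level.* For each level $a$, sort each block $I$ by the weighted scores
$$\frac1n\sum_j\sqrt{\beta_{IJ(j)}}\;Z^{3,a}_{ij},\qquad i\in I.\tag{2.6}$$
Cut it into $\min\{a/\varepsilon,|I|\}$ *sub-blocks*. Let $\Pi_a$ replace the entries of a matrix by their averages over the products $S\times S'$ of sub-blocks. Set $\widetilde Q^a=\Pi_aZ^{4,a}$.

4. *Combination.* For each $(i,j)$, let $\hat a$ be the smallest level such that the intervals $[\widetilde Q^a_{ij}-11a,\widetilde Q^a_{ij}+11a]$, $a\ge\hat a$, have a common point. Return $\widehat P_{ij}(t)=\frac12+\widetilde Q^{\hat a}_{ij}$ clipped to $[0,1]$.

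Problem (2.5) minimises a convex Lipschitz function over a spectral-norm ball, to an accuracy $\varepsilon\ge1/n$. The algorithm therefore runs in time polynomial in $n$ and $T$.

## 3 Main results

Define
$$r_0=\min\Big\{1,\frac MT\Big\},\quad r_1=\min\Big\{1,\Big(\frac\kappa n\Big)^{1/3}\Big\},\quad r_2=\min\Big\{1,\Big(\frac\kappa{n^2}\Big)^{1/5},\kappa^{1/3}\Big\},$$
and let $r=r(M)=\max\{r_0,r_1,r_2\}$.

### 3.1 Frobenius error bound

**Theorem 1.** *Let $M\ge1$, $P(\cdot)\in\mathcal S(M)$ and $t\in[0,1]$. There is an absolute constant $C_1$ such that, with probability $1-O((nT)^{-10})$, Algorithm 1 satisfies*
$$\frac1n\|\widehat P(t)-P(t)\|_F\le C_1\Lambda^{4/3}\,r .$$

We make four comments.

1. The term $r_0$ is the cost of the grid spacing. Apart from that term and the cap at $1$, the rate depends as follows on $pT$, which is roughly the expected number of comparisons per pair.

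| Regime | Rate |
|---|---|
| $pT\le M\sqrt n$ | $(M/(npT))^{1/3}$ |
| $M\sqrt n\le pT\le Mn^3$ | $(M/(n^2pT))^{1/5}$ |
| $pT\ge Mn^3$ | $(M/(pT))^{1/3}$ |

2. No graph needs to be connected, and the probabilities may reach $0$ or $1$. Since $r\ge1/T$, the bound also holds in expectation, with a larger constant.

3. In the first regime, the usual bias–variance balance selects a window of $\delta\approx r_1T/M$ graphs, and $r_1\approx(np\delta)^{-1/2}$. Constant paths belong to $\mathcal S(M)$. So a polynomial-time estimator that attained $r_1$ from this window alone would solve the open static problem at the corresponding sample size. Algorithm 1 avoids that problem by also using much longer windows.

4. If $0<M<1$, the theorem can be applied with the constant $1$, which loses at most a factor $1/M$. The rate is thus attained for every fixed $M>0$. We do not claim optimality as $M\to0$, where the model becomes static.

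**Corollary 1.** *There is a polynomial-time estimator, not depending on $M$, with the following property. For every $M\ge1$ and $P(\cdot)\in\mathcal S(M)$, with probability $1-O((nT)^{-8})$,*
$$\sup_{t\in[0,1]}\frac1n\|\widehat P(t)-P(t)\|_F\lesssim\Lambda^{4/3}\,r(M).$$

**Remark 1.** The upper bounds also hold for known densities $p(t')\ge p$, after dividing each term of (2.3) by $p(t')$ instead of $p$. They hold as well when $y_{ij}(t')$ is an average of several comparisons. The proofs do not change.

### 3.2 Ranking error bound

As in [13, 15], we measure a ranking by
$$\mathcal L_P(\pi)=\frac1n\|P^\pi-P^{\pi^*}\|_F .$$

**Theorem 2.** *There is a polynomial-time algorithm that turns any $\widehat P\in[0,1]^{n\times n}$ into a ranking $\hat\pi$ such that, for every SST matrix $P$,*
$$\mathcal L_P(\hat\pi)\lesssim\log(en)\cdot\frac1n\|\widehat P-P\|_F .$$
*Applied to the estimator of Corollary 1, it gives $\sup_t\mathcal L_{P(t)}(\hat\pi(t))\lesssim\Lambda^{7/3}r$ with probability $1-O((nT)^{-8})$.*

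### 3.3 Minimax lower bounds

**Theorem 3.** *Let $M>0$. Suppose that $t$ is halfway between two consecutive grid points, or that $M/T\le r_1$. With infima over all estimators, regardless of running time,*
$$\inf_{\widehat P}\sup_{\mathcal S(M)}\mathbb E\,\frac1n\|\widehat P-P(t)\|_F\gtrsim r .$$
*Moreover,*
$$\inf_{\widehat P}\sup_{\mathcal B(M)}\mathbb E\,\frac1n\|\widehat P-P(t)\|_F\gtrsim\max\{r_0,r_1\},\qquad\inf_{\hat\pi}\sup_{\mathcal B(M)}\mathbb E\,\mathcal L_{P(t)}(\hat\pi)\gtrsim\max\{r_0,r_1\}.$$

Theorem 1 is therefore optimal, up to the factor $\Lambda^{4/3}$, in every regime. If $pT\le M\sqrt n$, then $r=\max\{r_0,r_1\}$. In that regime the SST and BTL models have the same minimax rate up to logarithms, both for estimation and for ranking.

**Example 1.** Take $M=1$ and $p=1/n$, so that each item plays about once per round. For BTL strengths of bounded ratio, [10, Example 1] bounds the relative $\ell_2$ error of the strengths by $(n/T)^{1/3}$, up to logarithms. On such matrices their loss and ours have the same order. Over the whole SST class,
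$$r=\begin{cases}T^{-1/3},&T\le n^{3/2},\\(nT)^{-1/5},&n^{3/2}\le T\le n^4,\\(n/T)^{1/3},&T\ge n^4.\end{cases}$$
In particular, a polylogarithmic number of rounds suffices for consistency.

## 4 Analysis of the multi-window estimator

Until Section 4.1, assume $1/n\le\varepsilon\le1/4$. Then $\varepsilon/2\le w_I\le2\varepsilon$ for every block. Ignoring logarithms, the argument has three steps.

(i) The cells active at level $a$ cover a fraction $O(\varepsilon/a)$ of the matrix, and the other cells hide little variation of that size (Lemmas 3 and 4).

(ii) A Borda score restricted to these cells, and computed on a window of radius $a/M$, has noise $O(\varepsilon^2/a)$. By Lemma 1, the drift cannot reverse a discrepancy larger than $2a$ (Lemmas 5 and 6).

(iii) Errors of size $a$ therefore remain on only a fraction $O(\varepsilon^2/a^2)$ of the entries. Each level adds $O(\varepsilon^2)$ to the mean squared error (Lemma 7).

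Define
$$s_i=\frac1n\sum_jQ_{ij},\qquad g_I=\max_{i\in I}s_i-\min_{i\in I}s_i,\qquad B_I=\sum_Jw_J\beta_{IJ}.$$

**Lemma 2 (Concentration).** *With probability $1-O((nT)^{-10})$, the following hold for all levels $a$, blocks $I$ and items $i\in I$.*

- (a) $|\hat s_i-s_i|\le2\varepsilon$.
- (b) $\|(Z^{2,a}-\bar Q^{2,a})[I]\|_2\le\rho_a$.
- (c) $\big|\frac1n\sum_j\sqrt{\beta_{IJ(j)}}\,(Z^{3,a}-\bar Q^{3,a})_{ij}\big|\le\sqrt{B_I\varepsilon^3/a}$.
- (d) $\|\widetilde Q^a-\Pi_aQ\|_\infty\le2a$.

From now on we work on this event. The variation of the row means of a cell, beyond the tolerance $4b$, is measured by
$$\mu^b_{IJ}=\min_{c\in\mathbb R}\frac1{|I|}\sum_{i\in I}\big(|Q[I]_{iJ}-c|-4b\big)_+ .$$
By skew-symmetry, $\mu^b_{JI}$ is the same quantity for the column means of the cell $(I,J)$.

**Lemma 3 (Blocks and weights).** *We have $\sum_Ig_I\le6$ and $\sum_Iw_IB_I\le57\Lambda\varepsilon$. For every level $b$,*
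$$\sum_{(I,J)\text{ inactive at }b}w_Iw_J\,\mu^b_{IJ}\le\frac{4\Lambda\varepsilon^3}{b^2}.$$

The weights see only the row and column means of a cell, and these can miss large variation in a small corner. The next lemma shows that such variation essentially affects only the extreme rows.

**Lemma 4 (Corners).** *Let $f(x,y)$, for $x\in[m]$ and $y\in[m']$, be nondecreasing in $x$, and let any two columns of $f$ be comparable. Write $R(x)$ and $K(y)$ for the row and column means. For $a,b>0$ and $c,c'\in\mathbb R$, put*
$$\mu=\frac1m\sum_x(|R(x)-c|-b)_++\frac1{m'}\sum_y(|K(y)-c'|-b)_+ .$$
*Let $d(x)=\min\{x,m+1-x\}/m$. Then, for every permutation $\tau$ of $[m]$,*
$$\frac1{mm'}\sum_{x:\ \min\{d(x),d(\tau x)\}\ge16b/a}\ \sum_y\big(|f(x,y)-f(\tau x,y)|-2a\big)_+\le22\mu .$$

Fix a level $a$ and a true ranking at time $t$. Each $i\in I$ has a true position within $I$, and an estimated position within $I$ given by (2.6). Let $\tau(i)$ be the item of $I$ whose true position is the estimated position of $i$. This defines a permutation $\tau$ of $[n]$ that preserves the blocks. Set
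$$e_{iJ}=\frac1{|J|}\sum_{j\in J}\big(|Q_{ij}-Q_{\tau(i)j}|-2a\big)_+ .$$

**Lemma 5 (Displacement of one item).** *For every block $I$ and every $i\in I$,*
$$\sum_Jw_J\sqrt{\beta_{IJ}}\;e_{iJ}\le2\sqrt{B_I\varepsilon^3/a}.$$

**Lemma 6 (Total displacement).** $\displaystyle\frac1n\sum_i\sum_Jw_Je_{iJ}\lesssim\Lambda\varepsilon^2/a$.

**Lemma 7 (Error at one level).** $\Phi_{10a}(\widetilde Q^a-Q)\lesssim\Lambda\varepsilon^2/a$.

### 4.1 Proof of Theorem 1

Solving (2.2) for $\varepsilon$ gives $\min\{1,\varepsilon\}\lesssim\Lambda^{1/3}r$. It therefore suffices to bound the error by $O(\Lambda\min\{1,\varepsilon\})$.

This is immediate if $\varepsilon>1/4$. If $\varepsilon\le1/4$ and $\varepsilon<1/n$, then $10^5\Lambda\kappa\le\varepsilon^3$. Inequality (B.1), applied to single entries, and (2.4) give $\|Z^{4,\varepsilon}-Q\|_\infty\le2\varepsilon$ with the stated probability.

Now let $1/n\le\varepsilon\le1/4$. Call $(i,j)$ *bad at $a$* if $|\widetilde Q^a_{ij}-Q_{ij}|>11a$. By Lemma 7, the fraction of entries that are bad at $a$ is $O(\Lambda\varepsilon^2/a^2)$.

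For a given entry, let $a^*$ be twice its largest bad level, or $\varepsilon$ if it has none. If $a^*\le1$, then $Q_{ij}$ lies in all the intervals of Step 4 with $a\ge a^*$. Hence $\hat a\le a^*$, and the intervals at $\hat a$ and $a^*$ meet. It follows that
$$|\widetilde Q^{\hat a}_{ij}-Q_{ij}|\le11\hat a+22a^*\le33a^* .$$
Clipping does not increase the error, and it bounds the error by $1$ when $a^*=2$. There are at most $1+\log_2n\le2\Lambda$ levels, so
$$\frac1{n^2}\|\widehat P(t)-P(t)\|_F^2\lesssim\varepsilon^2+\sum_aa^2\cdot\frac{\Lambda\varepsilon^2}{a^2}\lesssim\Lambda^2\varepsilon^2 .\qquad∎$$

### 4.2 Proof of Corollary 1

We use Lepski's method [11]. If $M>T$, then $r=1$ and the bound is trivial, so let $M\le T$.

At each grid time, compute the estimates $\widehat P_l$ of Algorithm 1 with the constants $2^l$, $0\le l\le\lceil\log_2T\rceil$. Put $R_l=C_1\Lambda^{4/3}r(2^l)$, which is nondecreasing in $l$. Select the least $l$ such that $\frac1n\|\widehat P_l-\widehat P_{l'}\|_F\le2R_{l'}$ for all $l'\ge l$.

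Let $l^*=\lceil\log_2M\rceil$. With probability $1-O((nT)^{-8})$, the bound of Theorem 1 holds for all grid times and all $l\ge l^*$. The selected index is then at most $l^*$, and its error is at most $3R_{l^*}$. Also $r(2^{l^*})\le2r(M)$.

At a time off the grid, use the estimate at the nearest grid point. This adds at most $M/T\le r$ to the error. ∎

## 5 Analysis of the ranking and lower bounds

### 5.1 Proof of Theorem 2

Write $P_i$ for row $i$, and $\|x\|=n^{-1/2}\|x\|_2$ for $x\in\mathbb R^n$. Put
$$\zeta_i=\|\widehat P_i-P_i\|,\qquad\Delta_{ii'}=\|(\widehat P_{i'}-\widehat P_i)_+\| .$$
If $i'$ is truly below $i$, then $\Delta_{ii'}\le\zeta_i+\zeta_{i'}$.

**The algorithm.** Build a directed graph whose vertices include the items. For each ordered pair with $\Delta_{ii'}>0$, let $u$ be the power of two with $u/2<\Delta_{ii'}\le u$, and include the path
$$i\to(i,u,+)\to(i',u,-)\to i' .$$
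Each of its arcs costs $u^2$. Vertices and arcs with the same labels are shared between paths. There are $O(n^2)$ vertices, and every cycle is a concatenation of such paths.

Remove a feedback arc set computed by Theorem 6. Let $\hat\pi$ list the items in a topological order of the remaining graph.

**Inverted pairs are close.** Call the first and last arcs of each path *outer*. Consider removing, at each item $i$, the outer arcs with $u\le4\zeta_i$. This costs $O(\sum_i\zeta_i^2)$. It cuts every path that goes down in the true ranking, and so destroys all cycles. The computed set therefore has cost $O(\log^2(en)\sum_i\zeta_i^2)$.

Charge each removed outer arc to the item it touches, and each removed middle arc to the item at which its path starts. Let $\xi_i$ be the largest $u$ charged to $i$, or $0$ if there is none. Put $\chi_i=2(\xi_i+\zeta_i)$. Then
$$\sum_i\chi_i^2\lesssim\log^2(en)\sum_i\zeta_i^2 .\tag{5.1}$$
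Suppose that $i'$ is truly above $i$ but precedes it in $\hat\pi$. The path from $i$ to $i'$ is absent or cut, so $\Delta_{ii'}\le\max\{\xi_i,\xi_{i'}\}$. Consequently
$$\|P_{i'}-P_i\|\le\Delta_{ii'}+\zeta_i+\zeta_{i'}\le\max\{\chi_i,\chi_{i'}\}.\tag{5.2}$$

**Bound on the loss.** Relabel the items so that $\pi^*$ is the identity. The set $H_i=\{k:\|P_k-P_i\|\le\chi_i\}$ is an interval containing $i$. If $i'$ precedes $i$ in $\hat\pi$, then $\min H_{i'}\le\max H_i$. This is clear when $i'<i$, and otherwise the two intervals meet by (5.2). Hence
$$h(k)=\max_{l\le k}\min H_{\hat\pi(l)}$$
is nondecreasing in $k$ and lies in $H_{\hat\pi(k)}$.

For each $j$, the sequence $(P_{h(k)j})_k$ is nondecreasing, and $(P_{kj})_k$ is the nondecreasing rearrangement of $(P_{\hat\pi(k)j})_k$. The rearrangement inequality gives
$$\sum_k\|P_k-P_{h(k)}\|^2\le\sum_k\|P_{\hat\pi(k)}-P_{h(k)}\|^2\le\sum_i\chi_i^2 .$$
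Thus $\sum_k\|P_{\hat\pi(k)}-P_k\|^2\le4\sum_i\chi_i^2$. By skew-symmetry, permuting the columns as well at most doubles the Frobenius distance. So $\mathcal L_P(\hat\pi)^2\le\frac{16}n\sum_i\chi_i^2$. The claim follows from (5.1), because $\frac1n\sum_i\zeta_i^2=n^{-2}\|\widehat P-P\|_F^2$. ∎

### 5.2 Proof of Theorem 3

Let $\varrho$ be the rate to be proved, either $r$ or $\max\{r_0,r_1\}$. The hypotheses imply one of the following:

- (A) $\varrho=r_0$, and $t$ is halfway between two consecutive grid points;
- (B) $\varrho=r_1\ge M/T$;
- (C) $\varrho=r_2\ge M/T$.

Case (C) is needed only for the first assertion.

Put $\eta=\varrho/24$ and $\psi(t')=(\eta-M|t'-t|)_+$. Let $N$ be the number of grid points at which $\psi>0$. In case (A), $N=0$. In the other cases, $N\le2\eta T/M+1\le3\varrho T/M$. We will use the bound $6(q-q')^2$ on the Kullback–Leibler divergence between Bernoulli laws with means $q,q'\in[\frac14,\frac34]$.

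**Cases (A) and (B).** Form $D=\lfloor n/2\rfloor$ disjoint pairs of items. A vector $\omega\in\{0,1\}^D$ selects one item from each pair. Let $z\in\{0,1\}^n$ indicate the selected items, and set
$$Q^\omega_{ij}(t')=\psi(t')(z_i-z_j).$$
This path belongs to $\mathcal B(M)$, with strengths $\big((1+2\psi)/(1-2\psi)\big)^{z_i}$.

Changing one bit alters the probabilities of at most $2n$ pairs of items, each by at most $2\eta$. The divergence between the two laws of the data is therefore at most $48Npn\eta^2$. This is zero in case (A), and at most $n\varrho^3/(4\kappa)\le1/4$ in case (B). With $d_H$ the Hamming distance,
$$\frac1{n^2}\|Q^\omega(t)-Q^{\omega'}(t)\|_F^2=\frac{4\eta^2}n\,d_H(\omega,\omega')\ge\frac{\eta^2}D\,d_H(\omega,\omega').$$

**Case (C).** Cut the items into $k=\min\{n,\lceil2/\varrho\rceil\}$ groups. Then $k\ge2$ and $\eta\le1/(8k)$. Let $D=\binom k2$, with one bit $\omega_{gh}$ for each pair of groups $h<g$. For $i$ in group $g$ and $j$ in group $h<g$, set
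$$Q^\omega_{ij}(t')=-Q^\omega_{ji}(t')=\frac{g-h}{8k}+\omega_{gh}\psi(t').$$
Set $Q^\omega_{ij}=0$ within groups. When the row moves up by one group, the linear part gains $1/(8k)$ and the perturbation loses at most $\eta$. So the path belongs to $\mathcal S(M)$, and $\|Q^\omega(t')\|_\infty\le1/8$.

Changing one bit gives a divergence of at most
$$6Np\Big(\frac{2n}k\Big)^2\eta^2\le\frac{\max\{1,n^2\varrho^2\}\,\varrho^3}{8\kappa}\le\frac18 .$$
Each group has at least $n/(2k)$ items, and $D\ge k^2/4$. Hence
$$\frac1{n^2}\|Q^\omega(t)-Q^{\omega'}(t)\|_F^2\ge\frac{\eta^2}{8D}\,d_H(\omega,\omega').$$

**Conclusion.** Given an estimator, let $\hat\omega$ index the member of the family closest to it at time $t$. In both constructions, the error of the estimator is at least
$$\frac\eta2\sqrt{\frac{d_H(\hat\omega,\omega)}{8D}}\ge\frac\eta6\cdot\frac{d_H(\hat\omega,\omega)}D .$$
By Theorem 5, the expected error is at least $\eta/24$ for some $\omega$.

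In the first construction, the sorted matrix $P(t)^{\pi^*}$ is the same for all $\omega$. Assigning its rows and columns to the items according to $\hat\pi$ gives a matrix estimator whose error is exactly $\mathcal L_{P(t)}(\hat\pi)$. This proves the bound for rankings. ∎

## 6 Discussion

### 6.1 Related work

**Comparison to dynamic parametric models.** Our sampling scheme and smoothness assumption come from Karlé and Tyagi [10]. Their $\ell_2$ bound is of order $\kappa^{1/3}$ for BTL strengths of bounded ratio. In the first regime, $r_1$ is smaller by a factor $n^{1/3}$, and it is attained on a much larger class.

Bong et al. [2] and Tian et al. [17] study kernel-smoothed likelihood and spectral estimators. The former allow misspecification, but their target is then the best BTL approximation rather than $P(t)$. Other dynamic models include translation synchronization [1], low-rank comparison matrices [12] and Elo ratings with evolving skills [20]. We know of no earlier minimax rate for estimating a dynamic SST matrix.

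**Comparison to static SST estimation.** Several ingredients come from this literature.

- Sorting by Borda scores and then comparing rows on blocks of columns is due to Mao, Pananjady and Wainwright [14].
- Liu and Moitra [13] and Pilliat, Carpentier and Verzelen [15] locate informative columns from the data of many rows. The use of weighted row sums, and the principle that a monotone matrix has nearly equal spectral and Frobenius norms, appear in this line of work. A form of that principle underlies Lemma 3.
- Graf, Carpentier and Verzelen [9] estimate static level sets optimally in polynomial time, using a loss with a tolerance, as we do. They obtain the optimal Frobenius rate for matrices with a bounded number of distinct values and leave the general case open.

The constraint in (2.5) follows the matrix Dantzig selector [3], and Step 4 is the interval-intersection rule of [8]. The construction for case (C) adapts a standard lower bound for bivariate isotonic regression; see [4].

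The new ingredients are Lemma 1, the matching of the window length to the size of a discrepancy, and the treatment of corners. Together they make a single round of reweighting sufficient.

### 6.2 Future work

1. *Slow drift.* When $M\to0$, the longest windows no longer fit in $[0,1]$. It is open how fast $M$ may decay while the minimax rate stays attainable in polynomial time.
2. *Smoother paths.* Higher smoothness calls for kernels with negative weights, to which Lemma 1 does not apply.
3. *Dense sampling.* For $pT\gg M\sqrt n$, our upper and lower bounds for ranking differ. We also do not obtain the optimal dependence on the number of comparisons per edge when that number is large.

## Appendix A. Technical tools

**Theorem 4 (Matrix Bernstein [18]).** *Let $Y_l$ be independent, centred $d_1\times d_2$ random matrices with $\|Y_l\|_2\le B$. Suppose that $\|\sum_l\mathbb EY_lY_l^\top\|_2$ and $\|\sum_l\mathbb EY_l^\top Y_l\|_2$ are both at most $\sigma^2$. Then, for $x>0$, with probability at least $1-(d_1+d_2)e^{-x}$,*
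$$\Big\|\sum_lY_l\Big\|_2\le\sqrt{2\sigma^2x}+\tfrac23Bx .$$

**Theorem 5 (Assouad [19, Theorem 2.12]).** *Let probability laws be indexed by $\omega\in\{0,1\}^D$. Suppose their Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one bit. Then every estimator satisfies $\max_\omega\mathbb E_\omega d_H(\hat\omega,\omega)\ge D/4$.*

**Theorem 6 (Feedback arc sets [6], building on [7]).** *In a directed graph with $V$ vertices and nonnegative arc costs, one can find in polynomial time a set of arcs that meets every directed cycle and whose cost is within a factor $O(\log V\log\log V)$ of the minimum.*

We use only the weaker factor $O(\log^2(eV))$.

## Appendix B. Proofs of results in Section 4

### B.1 Proof of Lemma 2

Fix a fold and a level $a$, and drop them from the notation. For $i<j$, the entry $(Z-\bar Q)_{ij}$ is a sum over times of centred variables $\xi_{ijt'}$. These are independent across pairs and times. With $v=8\kappa/a$, (2.4) gives
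$$|\xi_{ijt'}|\le v,\qquad\sum_{t'}\operatorname{Var}\xi_{ijt'}\le v/4 .$$
Put $x=14\Lambda$ and $\nu=vx$. For a fixed matrix $H$, we have $\langle H,Z-\bar Q\rangle=\sum_{i<j}\sum_{t'}(H_{ij}-H_{ji})\xi_{ijt'}$. The scalar case of Theorem 4 shows that, with probability at least $1-2e^{-x}$,
$$|\langle H,Z-\bar Q\rangle|\le\sqrt\nu\,\|H\|_F+2\nu\|H\|_\infty,\qquad\nu=\frac{112\Lambda\kappa}a.\tag{B.1}$$
This does not use $\varepsilon\ge1/n$. When $\varepsilon\ge1/n$, (2.2) also gives
$$\nu\le\frac{\min\{n\varepsilon^3,n^2\varepsilon^5\}}{400a}\le\frac{n^{3/2}\varepsilon^4}{400a}.\tag{B.2}$$
The folds are independent. When treating fold $k$, we condition on the earlier folds. This fixes the blocks, weights and sub-blocks used with fold $k$.

**(a)** Take $a=\varepsilon$, and let $H$ equal $1/n$ on row $i$ and $0$ elsewhere. The right side of (B.1) is at most $\varepsilon$. Adding the bias (2.4) proves (a).

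**(b)** If $i\in I$, let $E_{ij}$ be the matrix whose only nonzero entry is $1/|J(j)|$, in position $(i,J(j))$. If $i\notin I$, let $E_{ij}=0$. With $D_{ij}=E_{ij}-E_{ji}$,
$$(Z-\bar Q)[I]=\sum_{i<j}\sum_{t'}\xi_{ijt'}D_{ij},\qquad\|D_{ij}\|_2\le\frac4{n\varepsilon}.$$
The inequality $(E-E')(E-E')^\top\preceq2EE^\top+2E'E'^\top$ and its transposed form give
$$\Big\|\sum_{i<j}D_{ij}D_{ij}^\top\Big\|_2\le2\sum_J\frac1{|J|}\le\frac4{n\varepsilon^2},\qquad\Big\|\sum_{i<j}D_{ij}^\top D_{ij}\Big\|_2\le2\max_J\frac{|I|}{|J|}\le4 .$$
By Theorem 4 and (B.2), with probability at least $1-2ne^{-x}$,
$$\|(Z-\bar Q)[I]\|_2\le\sqrt{2\nu\max\Big\{1,\frac1{n\varepsilon^2}\Big\}}+\frac{8\nu}{3n\varepsilon}\le\frac{\rho_a}{\sqrt{200}}+\frac{\rho_a}{150}\le\rho_a .$$

**(c)** Let $H$ have entries $\sqrt{\beta_{IJ(j)}}/n$ on row $i$ and $0$ elsewhere. Then $\|H\|_F=\sqrt{B_I/n}$. Since $w_J\ge\varepsilon/2$, we also have $\|H\|_\infty\le\sqrt{2B_I/\varepsilon}/n$. The right side of (B.1) is at most
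$$\sqrt{B_I\varepsilon^3/a}\,\Big(\frac1{20}+\frac{\varepsilon}{100\sqrt a}\Big)\le\sqrt{B_I\varepsilon^3/a}.$$

**(d)** Every sub-block has at least $n\varepsilon^2/(4a)$ items. By (B.2), $\nu/(|S||S'|)\le a\varepsilon/25\le a^2/25$. Take $H=\mathbf 1_{S\times S'}/(|S||S'|)$. The right side of (B.1) is at most $a$, and adding the bias proves (d).

The failure probabilities sum to $O(n^2\Lambda e^{-14\Lambda})=O((nT)^{-10})$. ∎

### B.2 Proof of Lemma 3

**Blocks.** The blocks are consecutive in the order of $\hat s$. So the ranges of $\hat s$ over the blocks sum to at most $1+4\varepsilon\le2$. By Lemma 2(a), $g_I$ exceeds the range of $\hat s$ on $I$ by at most $4\varepsilon$. There are $1/\varepsilon$ blocks, which gives $\sum_Ig_I\le6$.

**Active cells.** The best and worst items of $I$ attain the maximum and minimum of every column of $Q[I]$. Hence $\sum_Jw_J\operatorname{osc}(Q[I]_{\cdot J})=g_I$.

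The matrix $\bar Q^{2,b}[I]$ is feasible for (2.5) by Lemma 2(b), and its value is at most $g_I$ by (2.4). So the value of $X^{I,b}$ is at most $g_I+\varepsilon$. A column $J$ with oscillation above $4b$ contributes more than $2bw_J$ to that value. Therefore
$$\sum_{(I,J)\text{ active at }b}w_Iw_J\le2\sum_Iw_I\frac{g_I+\varepsilon}{2b}\le\frac{14\varepsilon}b .$$
Summing over the at most $2\Lambda$ levels gives
$$\sum_Iw_IB_I\le\varepsilon+\sum_b2b\cdot\frac{14\varepsilon}b\le57\Lambda\varepsilon .$$

**Inactive cells.** We have $\mu^1_{IJ}=0$, so let $b<1$. Fix $I$ and put $W=\bar Q^{2,b}[I]-X^{I,b}$. Then $\|W\|_2\le2\rho_b$.

If $(I,J)$ is inactive at $b$, let $c_J$ be the midpoint of the range of $X^{I,b}_{\cdot J}$. By (2.4),
$$|Q[I]_{iJ}-c_J-W_{iJ}|\le3b\qquad(i\in I).$$
Let $i$ be the $k$-th best item of $I$. Define $\phi_J=(Q[I]_{iJ}-c_J-3b)_+$ for inactive cells, and $\phi_J=0$ otherwise. For each of the $k$ best items $i'$, monotonicity gives $W_{i'J}\ge\phi_J$ whenever $\phi_J>0$. Thus $(W\phi)_{i'}\ge\|\phi\|_2^2$, and
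$$\sqrt k\,\|\phi\|_2^2\le\|W\phi\|_2\le2\rho_b\|\phi\|_2 .$$
So $\|\phi\|_2^2\le4\rho_b^2/k$. Sum over $k$, and repeat the argument for negative deviations, starting from the worst item. This yields
$$\sum_{i\in I}\ \sum_{J:\,(I,J)\text{ inactive}}\big(|Q[I]_{iJ}-c_J|-3b\big)_+^2\le8\Lambda\rho_b^2 .$$
Since $(z-b)_+\le z^2/(4b)$ for $z\ge0$, we obtain
$$\sum_{J:\,(I,J)\text{ inactive}}|I|\,\mu^b_{IJ}\le\frac{2\Lambda\rho_b^2}b.$$
Finally, use $w_Iw_J\le2\varepsilon|I|/n$ and sum over the $1/\varepsilon$ blocks. The total is at most $4\Lambda\rho_b^2/(nb)=4\Lambda\varepsilon^3/b^2$. ∎

### B.3 Proof of Lemma 4

Since the rows are comparable,
$$\frac1{m'}\sum_y|f(x,y)-f(\tau x,y)|=|R(x)-R(\tau x)|\le2b+(|R(x)-c|-b)_++(|R(\tau x)-c|-b)_+ .$$
Consequently,
$$\text{any set of at most }qm\text{ rows contributes at most }2bq+2\mu\text{ to the sum.}\tag{B.3}$$
Taking $q=1$ proves the lemma when $\mu>b/4$. Put $\alpha=16b/a$. If $\alpha>1$, the sum is empty. We may therefore assume that $\mu\le b/4$ and $b\le a/16$.

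**A nearly constant column.** Call a row *regular* if $|R(x)-c|\le2b$, and a column regular if $|K(y)-c'|\le2b$. The fraction $\theta$ of irregular rows is at most $\mu/b\le1/4$. The same bound holds for columns.

The difference between the highest and lowest regular rows is nonnegative and has mean at most $4b$. It thus exceeds $8b$ on at most half of the columns. So there are a regular column $y_0$ and a number $v$ such that
$$|f(x,y_0)-v|\le4b\qquad\text{for every regular row }x .$$

Call a regular row $x$ *inner* if there are at least $\alpha m/2$ regular rows $x'\ge x$ and at least $\alpha m/2$ regular rows $x'\le x$.

**Rows that are not inner.** At most $3\theta m$ rows with $d(x)\ge\alpha$ fail to be inner. Indeed, if $\theta\le\alpha/2$, every regular row with $d(x)\ge\alpha$ is inner. If $\theta>\alpha/2$, the total number of rows that are not inner is at most $\theta m+\alpha m\le3\theta m$.

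Hence at most $6\theta m$ indices $x$ in the sum have $x$ or $\tau x$ not inner. By (B.3), they contribute at most $12b\theta+2\mu\le14\mu$.

**Inner rows.** Suppose that $f(x,y)>v+a$ for some inner row $x$. Then at least $\alpha m/2$ regular rows $x'\ge x$ satisfy
$$f(x',y)-f(x',y_0)>a-4b\ge a/2 .$$
If instead $f(x,y)<v-a$, use the regular rows $x'\le x$ in the same way. In either case, comparability of the columns gives
$$|K(y)-K(y_0)|=\frac1m\sum_{x'}|f(x',y)-f(x',y_0)|>\frac{\alpha a}4=4b .$$
Therefore $|K(y)-c'|>2b$, and
$$\frac1m\sum_{x\text{ inner}}(|f(x,y)-v|-a)_+\le|K(y)-K(y_0)|\le|K(y)-c'|+2b\le4\big(|K(y)-c'|-b\big).$$
For all other columns, the left side is zero. Its average over $y$ is thus at most $4\mu$. Since
$$(|f(x,y)-f(\tau x,y)|-2a)_+\le(|f(x,y)-v|-a)_++(|f(\tau x,y)-v|-a)_+,$$
the indices with both $x$ and $\tau x$ inner contribute at most $8\mu$. The total is at most $22\mu$. ∎

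### B.4 Proof of Lemma 5

For $i,i'\in I$, put
$$\Gamma(i,i')=\frac1n\sum_j\sqrt{\beta_{IJ(j)}}\,\big(|Q_{ij}-Q_{i'j}|-2a\big)_+ .$$
Suppose that $i$ is truly above $i'$ and $\Gamma(i,i')>0$. Lemma 1 then applies at every time in $\mathcal N_3(a)$, so
$$\frac1n\sum_j\sqrt{\beta_{IJ(j)}}\,\big(\bar Q^{3,a}_{ij}-\bar Q^{3,a}_{i'j}\big)\ge\Gamma(i,i').$$
By Lemma 2(c), every pair that the scores (2.6) put in the wrong order satisfies $\Gamma(i,i')\le2\sqrt{B_I\varepsilon^3/a}$.

Let $i$ have true position $x$ and estimated position $x'>x$ within $I$. There are $|I|-x'+1$ items of true position at least $x'$, but only $|I|-x'$ estimated positions above $x'$. So one of these items, say $i''$, is placed below $i$, and the pair $(i,i'')$ is in the wrong order.

The item $\tau(i)$ lies between $i$ and $i''$ in the true order. Hence $\Gamma(i,\tau(i))\le\Gamma(i,i'')$, which is the claimed bound. The case $x'<x$ is symmetric, and the case $x'=x$ is trivial. ∎

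### B.5 Proof of Lemma 6

For $i\in I$ with true position $x$ and estimated position $x'$, let $d_i=\min\{d(x),d(x')\}$. Here $d$ is as in Lemma 4, with $m=|I|$. Each position occurs once as a true position and once as an estimated one, so
$$\#\{i\in I:d_i\le z\}\le4z|I|\quad(z>0),\qquad\sum_{i\in I}d_i^{-1/2}\le4\sum_{k=1}^{|I|}\sqrt{|I|/k}\le8|I| .\tag{B.4}$$
Let $b_0$ be the smallest level that is at least $\sqrt{a\varepsilon}$. Then $b_0\le2\sqrt{a\varepsilon}$. Put $b_{IJ}=\max\{b_0,\beta_{IJ}\}$. The cells $(I,J)$ and $(J,I)$ are inactive at $b_{IJ}$. We split the terms $(i,J)$, with $i\in I$, into three classes.

**Class 1: $d_i\ge64b_{IJ}/a$.** Apply Lemma 4 to the restriction of $Q$ to $I\times J$, with the rows in true order and $b=4b_{IJ}$. Choose $c$ and $c'$ so that $\mu=\mu^{b_{IJ}}_{IJ}+\mu^{b_{IJ}}_{JI}$. By Lemma 3, this class contributes at most
$$44\sum_{I,J}w_Iw_J\,\mu^{b_{IJ}}_{IJ}\le44\sum_{\text{levels }b\ge b_0}\frac{4\Lambda\varepsilon^3}{b^2}\lesssim\frac{\Lambda\varepsilon^2}a .$$

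**Class 2: the remaining terms with $d_i<64b_0/a$.** Since $\beta_{IJ}\ge\varepsilon$, Lemma 5 gives $\sum_Jw_Je_{iJ}\le2\varepsilon\sqrt{B_I/a}$. By (B.4), these items form a fraction at most $512\sqrt{\varepsilon/a}$ of each block. This class contributes at most
$$1024\,\frac{\varepsilon^{3/2}}a\sum_Iw_I\sqrt{B_I}.$$

**Class 3: $64b_0/a\le d_i<64b_{IJ}/a$.** Here $b_{IJ}=\beta_{IJ}>ad_i/64$. By Lemma 5, the sum of $w_Je_{iJ}$ over these $J$ is at most $16(\varepsilon^{3/2}/a)\sqrt{B_I/d_i}$. By (B.4), this class contributes at most
$$128\,\frac{\varepsilon^{3/2}}a\sum_Iw_I\sqrt{B_I}.$$

Jensen's inequality and Lemma 3 give $\sum_Iw_I\sqrt{B_I}\le\sqrt{57\Lambda\varepsilon}$. Each class therefore contributes $O(\Lambda\varepsilon^2/a)$. ∎

### B.6 Proof of Lemma 7

Let $Q'_{ij}=Q_{\tau(i)j}$ and $Q''_{ij}=Q_{\tau(i)\tau(j)}$. Lemma 6 states that $\Phi_{2a}(Q-Q')\lesssim\Lambda\varepsilon^2/a$. By skew-symmetry, $(Q'-Q'')_{ij}=-(Q-Q')_{j\tau(i)}$. Hence (2.1) gives
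$$\Phi_{4a}(Q-Q'')\lesssim\Lambda\varepsilon^2/a .\tag{B.5}$$

Next we bound the error made by averaging $Q''$. The mean absolute difference between rows $i$ and $i'$ of $Q$ is $|s_i-s_{i'}|$. As $S$ runs over the sub-blocks of $I$, the sets $\tau(S)$ are disjoint intervals of the true order on $I$. So the ranges of $s$ over these sets sum to at most $g_I$.

A sub-block with more than one item has size at most $4n\varepsilon^2/a$, and singletons cause no error. Averaging the rows of $Q''$ within sub-blocks therefore changes it, in mean absolute value, by at most
$$\frac{4\varepsilon^2}a\sum_Ig_I\le\frac{24\varepsilon^2}a .$$
The same holds for the columns, by skew-symmetry. The map $\Pi_a$ is the composition of these two averagings, and averaging does not increase $\Phi_0$. Thus
$$\Phi_0(\Pi_aQ''-Q'')\le48\varepsilon^2/a .\tag{B.6}$$

Now write
$$\widetilde Q^a-Q=(\widetilde Q^a-\Pi_aQ)+\Pi_a(Q-Q'')+(\Pi_aQ''-Q'')+(Q''-Q).$$
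Apply (2.1) with the tolerances $2a$, $4a$, $0$ and $4a$. The first term contributes zero by Lemma 2(d). By Jensen's inequality, the second contributes no more than the fourth. The bounds (B.5) and (B.6) then give $\Phi_{10a}(\widetilde Q^a-Q)\lesssim\Lambda\varepsilon^2/a$. ∎
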